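# Limits of Event-Based Models for the Resource-Constrained Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what lower bounds the event-based models OOE, SEE and IEE can prove on a given instance of the Resource-Constrained Project Scheduling Problem (RCPSP). We consider the models with one start event per job and time windows derived from the precedence graph. Without energetic inequalities, the LP values of SEE and IEE equal the critical path length $L$ on every instance, even after adding all valid inequalities in the binary variables. With energetic inequalities, they are at most a fluid makespan $F$, which reduces to $L$ in the first case. Our main result extends this barrier to branch-and-cut with arbitrary branching and cutting in the binary variables. On every instance and for $0<\varepsilon\le1$, proving the bound $(1+\varepsilon)F$ takes at least $\frac14\exp(c\,\varepsilon^{10}F/p_{\max})$ leaves, where $c>0$ is an absolute constant. For unit jobs without energetic inequalities we obtain the best possible exponent, up to a logarithmic term. We also show that the basic LP-relaxations of SEE and IEE are equivalent, which corrects an earlier claim.

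## 1 Introduction

An instance of the RCPSP consists of a set $\mathcal J$ of $n$ jobs with processing times $p_j>0$, resources $k$ with capacities $R_k$ and demands $r_{jk}\le R_k$, and an acyclic precedence relation $\mathcal P$ with transitive closure $\prec$. The task is to find a feasible non-preemptive schedule of minimum makespan. We write $p=p_{\max}=\max_jp_j$. The *head* $E_j$ and the *tail* $Q_j$ are the largest total processing times of a chain of predecessors and of successors of $j$, respectively. The critical path length $L=\max_j(E_j+p_j)$ is the optimal makespan when resources are ignored.

**Event-Based Models.** The on/off model OOE and the start/end model SEE of Koné et al. (2011) assign jobs to a sequence of events with variable dates; see also Artigues et al. (2013). Nattaf et al. (2017) described the convex hull of the non-preemption constraints of OOE. Tesch (2017, 2020) strengthened both models and introduced the interval model IEE. Before preprocessing, he found the LP value $0$ for OOE and, if $\mathcal P=\emptyset$, the value $p_{\max}$ for SEE and IEE. He also showed that time window inequalities lift the latter two values to at least $L$. This leaves open how far above $L$ the bound rises when resources and precedences interact, and how much cutting and branching can add.

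**Lower Bounds for Branch-and-Bound.** Exponential lower bounds go back to Jeroslow (1974) and Chvátal (1980). For general disjunctions, see Dadush and Tiwari (2020), Dey et al. (2021) and Gläser and Pfetsch (2023). Closest to our setting is the work of Dey and Shah (2021) on lot-sizing. They average two solutions that reach the same leaf and complete the average with cheap continuous variables. We use the same principle. These works concern constructed or random families of instances, whereas our bounds hold for every instance of the formulation.

**Contribution.** We define a fluid makespan $F$, which equals $L$ if there are no energetic inequalities, and prove the following.

- The LP value of IEE with precedence-based time windows lies in $[L,F]$, even if the binary variables are restricted to their integer hull (Theorem 1). Without energetic inequalities it therefore does not depend on the resources at all.
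- A tree with $N$ leaves that branches and cuts in the binary variables proves at most the bound $(1+\varepsilon)F+O(\varepsilon^{-9}p_{\max}\ln(4N))$, for every $0<\varepsilon\le1$ (Theorem 4). The constants here are large. Theorem 3 has small constants and applies to bounds above $4F+2L$.
- For unit jobs without energetic inequalities, proving a bound $K>L$ requires $\ln N\ge K\ln(K/L)-K+L$. For all integers $K>L$ some instance attains this up to $O(\ln K)$ (Theorem 2).

These limits also hold for SEE and OOE. They do not cover general cuts in the continuous variables, time windows tightened by resource propagation, reduced event sets, or symmetry breaking that forbids some precedence-feasible job orders.

We borrow three techniques: the unit slots of Shmoys and Tardos (1993), ordering by independent random $\alpha$-points (Goemans et al. 2002), and tail bounds through elementary symmetric polynomials (Schmidt et al. 1995). The statistics we estimate are well understood for uniform permutations (Polaczyk 2023). Our main work is to construct, for any weighted partial order, a random linear extension on which they have both the right mean and an exponential tail.

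**Outline.** Section 2 treats the LP-relaxation. Section 3 reduces tree sizes to tail bounds and gives the explicit estimates. Section 4 proves the main theorem, and Section 5 concludes.

## 2 Interval Event-Based Model

There are event dates $t_1,\dots,t_{n+1}$, and *slot* $e$ is the interval $[t_e,t_{e+1}]$. For $e<f$, the binary variable $z_{jef}$ indicates that job $j$ starts at event $e$ and ends at event $f$. We abbreviate
$$X_{je}=\sum_{e'\le e}\ \sum_{f'>e'}z_{je'f'},\qquad Y_{jf}=\sum_{e'<f'\le f}z_{je'f'},\qquad Z_{jef}=\sum_{e\le e'<f'\le f}z_{je'f'}.$$

A *weight vector* is a vector $w\in\mathbb R^{\mathcal J}_{\ge0}$ with $\sum_{j\in S}w_j\le1$ for every set $S$ of jobs that can run in parallel. In particular, $w_j\le1$. Fix a finite set $\mathcal W$ of weight vectors that contains the unit vectors. The LP-relaxation minimizes $t_{n+1}$ subject to $z\ge0$ and the following constraints, for all admissible indices:
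$$Z_{j,1,n+1}=1,\tag{1}$$
$$\sum_jr_{jk}(X_{je}-Y_{je})\le R_k,\tag{2}$$
$$X_{je}\le Y_{ie}\qquad\forall (i,j)\in\mathcal P,\tag{3}$$
$$\sum_jw_jp_jZ_{jef}\le t_f-t_e\qquad\forall w\in\mathcal W,\tag{4}$$
$$(E_j+p_j)Y_{je}\le t_e,\tag{5}$$
$$(Q_j+p_j)(1-X_{j,e-1})\le t_{n+1}-t_e.\tag{6}$$

If $\mathcal W$ contains only the unit vectors, we speak of the *basic model*. Then (1)–(4) is the IEE model of Tesch (2017). His energetic inequalities correspond to $w_j=r_{jk}/R_k$. Weight vectors from cliques or dual feasible functions are allowed as well.

Together with (3), inequalities (5) and (6) imply $E_jX_{je}\le t_e$ and $Q_j(1-Y_{j,e-1})\le t_{n+1}-t_e$; apply them to a critical predecessor or successor of $j$. Hence they imply all of Tesch's inequalities for the time windows $[E_j,T-Q_j]$ whenever $t_{n+1}\le T$.

### 2.1 Serial Solutions

A linear extension $\pi:\mathcal J\to\{1,\dots,n\}$ of $\prec$ defines the *serial solution* with $z_{j,\pi(j),\pi(j)+1}=1$ for all $j$. It satisfies (1)–(3) for any resource data. We describe a convex combination of serial solutions by the matrix $x_{je}=z_{j,e,e+1}$ and put
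$$d_e=\max_{w\in\mathcal W}\sum_jw_jp_jx_{je}.$$
For such a point we have $X_{j,e-1}=Y_{je}=\sum_{g<e}x_{jg}$, and (4)–(6) reduce to
$$t_{e+1}-t_e\ge d_e,\qquad t_e\ge(E_j+p_j)Y_{je},\qquad t_{n+1}-t_e\ge(Q_j+p_j)(1-Y_{je}).\tag{7}$$

All points constructed for Theorems 1–4 have this form. They become points of SEE if $x_{je}$ is used as the start variable at $e$ and as the end variable at $e+1$. They become points of OOE if $x_{je}$ is used as the on/off variable. The constraints of these models in the binary variables hold by convexity, and their time constraints follow from (7). Thus our upper bounds on LP values and lower bounds on tree sizes carry over to SEE and OOE.

### 2.2 LP-Relaxation

A *fluid schedule* of length $T$ is a piecewise constant rate function $\rho:[0,T]\to\mathbb R^{\mathcal J}_{\ge0}$ such that

- $w\cdot\rho(\tau)\le1$ for all $w\in\mathcal W$ and all $\tau$,
- $\int\rho_j=p_j$ for all $j$,
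- $\rho_j$ vanishes until all predecessors of $j$ are complete.

The *fluid makespan* $F$ is the least such length. It is attained, because averaging the rates between consecutive completions leaves one linear program per completion order. We write $\varphi_j(\tau)=p_j^{-1}\int_0^\tau\rho_j$ for the completed fraction of $j$.

Since all rates are at most one, job $j$ is processed within $[E_j,T-Q_j]$. In the basic model, the earliest start schedule shows that $F=L$.

**Theorem 1.** *Let $C$ be any convex set that contains all serial solutions. The minimum of $t_{n+1}$ subject to (1)–(6) and $z\in C$ lies in $[L,F]$. In the basic model it equals $L$.*

*Proof.* Inequality (5) at $e=n+1$ gives the lower bound.

For the upper bound, take a fluid schedule of length $F$. The function $\sum_j\varphi_j$ increases continuously from $0$ to $n$. Choose $0=t_1<\dots<t_{n+1}=F$ with $\sum_j\varphi_j(t_e)=e-1$, and let $x_{je}=\varphi_j(t_{e+1})-\varphi_j(t_e)$.

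The matrix $x$ is doubly stochastic. By Birkhoff's theorem it is a convex combination of permutations $\pi$ supported on its positive entries. If $i\prec j$, then $x_{ie}>0$ and $x_{jf}>0$ imply $e\le f$. Hence $\pi(i)\le\pi(j)$, and the inequality is strict because $\pi$ is a permutation. So $x$ is a convex combination of serial solutions and lies in $C$.

It remains to check (7). For $w\in\mathcal W$ we have
$$\sum_jw_jp_jx_{je}=\int_{t_e}^{t_{e+1}}w\cdot\rho\le t_{e+1}-t_e.$$
Let $u=Y_{je}=\varphi_j(t_e)$. If $u>0$, then $t_e\ge E_j+up_j\ge u(E_j+p_j)$. If $u<1$, then $F-t_e\ge Q_j+(1-u)p_j\ge(1-u)(Q_j+p_j)$. ∎

In the basic model, therefore, no cover, clique or other valid inequality in $z$ improves the LP value on any instance.

**Corollary 1.** *Let $B_k=\sum_jr_{jk}p_j/R_k$. If $\mathcal W$ consists of the unit and the energetic vectors, then the value in Theorem 1 lies between $\max(L,\max_kB_k)$ and $L+\sum_kB_k$.*

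*Proof.* The lower bound follows from (4) with $(e,f)=(1,n+1)$. For the upper bound, let $a_k(\tau)$ be the load of resource $k$ in the earliest start schedule, divided by $R_k$. Slowing this schedule down by the factor $1+\sum_ka_k(\tau)$ gives a fluid schedule of length $L+\sum_kB_k$. ∎

### 2.3 Relationship to SEE

In cumulative variables, the relaxation of SEE in Tesch (2017) reads as follows. The sequences $X_{j\cdot}$, $Y_{j\cdot}$ and $t$ are non-decreasing, $t\ge0$, $X_{j0}=Y_{j1}=0$ and $X_{jn}=Y_{j,n+1}=1$. Moreover, (2) and (3) hold, and
$$Y_{j,e+1}\le X_{je},\qquad p_j(Y_{jf}-X_{j,e-1})\le t_f-t_e\quad(e<f).\tag{8}$$
Tesch shows that the basic system (1)–(4) with $t\ge0$ maps into this polyhedron. His Corollary 5 states that the inclusion is strict, but in fact equality holds.

**Proposition 1.** *Every point of the relaxation of SEE is the image of a solution of (1)–(4) in the basic model with the same $t$.*

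*Proof.* Fix $j$. For $\theta\in(0,1]$ let $e(\theta)=\min\{e:X_{je}\ge\theta\}$ and $f(\theta)=\min\{f:Y_{jf}\ge\theta\}$. By (8), $e(\theta)<f(\theta)$. Let $z_{jef}$ be the measure of the set of $\theta$ with $(e(\theta),f(\theta))=(e,f)$. This reproduces $X$ and $Y$, so (1)–(3) hold. Furthermore,
$$Z_{jef}=|\{\theta:X_{j,e-1}<\theta\le Y_{jf}\}|=\max(0,Y_{jf}-X_{j,e-1}),$$
so (4) follows from (8) and $t_e\le t_f$. ∎

The separating point proposed in Proposition 4 of Tesch (2017) is not feasible for SEE. It has $t_2=t_3$ and $Y_{2,3}-X_{2,1}=\frac12$, which violates (8).

## 3 Branch-and-Cut Trees

A *certificate of size $N$ for the bound $K$* consists of convex sets $C_1,\dots,C_N$ in $z$-space with two properties:

- every serial solution lies in some $C_i$;
- for each $i$, constraints (1)–(6) and $z\in C_i$ imply $t_{n+1}\ge K$.

Consider a branch-and-cut tree that uses arbitrary linear disjunctions in $z$. At each node it may add any cuts in $z$ that keep the 0/1 solutions of (1)–(3) in that node. If all leaves are infeasible or have LP value at least $K$, then the leaves form a certificate. A variable fixed by probing or by reduced costs counts as one additional leaf.

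Given a linear extension $\pi$ and vectors $w^1,\dots,w^n\in\mathcal W$, we put
$$\xi_i=p_iw_i^{\pi(i)}\in[0,p],\qquad W=\sum_i\xi_i.$$

**Lemma 1.** *Let $\pi$ be a random linear extension, and suppose that $K$ has a certificate of size $N$. Then there are fixed vectors $w^1,\dots,w^n\in\mathcal W$, jobs $j,l$ and events $e\le f$ such that*
$$W'=(E_j+p_j)\mathbf 1[\pi(j)<e]+\sum_{i:\,e\le\pi(i)<f}\xi_i+(Q_l+p_l)\mathbf 1[\pi(l)\ge f]$$
*satisfies $\lambda K\le\ln N+\ln\mathbb E\exp(\lambda W')$ for all $\lambda\ge0$.*

*Proof.* For one of the sets $C_i$, the event $A$ that the serial solution of $\pi$ lies in $C_i$ has probability at least $1/N$. The matrix $x_{jg}=\Pr[\pi(j)=g\mid A]$ lies in $C_i$. Let $w^g$ attain $d_g$. Then (7) is satisfied by
$$t_f=\max_{j,\ e\le f}\Big((E_j+p_j)Y_{je}+\sum_{e\le g<f}d_g\Big)\qquad(f\le n),$$
$$t_{n+1}=\max_{j,\,l,\ e\le f\le n+1}\Big((E_j+p_j)Y_{je}+\sum_{e\le g<f}d_g+(Q_l+p_l)(1-Y_{lf})\Big).$$
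For the indices attaining the last maximum we obtain $K\le t_{n+1}=\mathbb E[W'\mid A]$. Jensen's inequality gives
$$\exp(\lambda K)\le\mathbb E[\exp(\lambda W')\mid A]\le N\,\mathbb E\exp(\lambda W').\qquad∎$$

From now on, $\lambda$ and $s$ are related by $\exp(\lambda p)=1+sp$. By convexity, $\exp(\lambda\xi)\le1+s\xi$ on $[0,p]$. Hence any numbers $\xi_a\in[0,p]$ satisfy
$$\exp\Big(\lambda\sum_a\xi_a\Big)\le\sum_{k\ge0}s^k\sigma_k(\xi),\tag{9}$$
where $\sigma_k$ is the $k$-th elementary symmetric polynomial.

### 3.1 Unit Processing Times

**Theorem 2.** *Consider the basic model with $p_j=1$ for all $j$. On every instance, a certificate for $K>L$ has*
$$\ln N\ge K\ln(K/L)-K+L.$$
*Conversely, for all integers $K>L\ge1$ there is an instance with critical path length $L$ and a certificate for $K$ with $\ln N\le K\ln(K/L)-K+L+O(\ln K)$.*

*Proof.* Partition the jobs into $L$ levels according to their heads. Let $\pi$ list the levels in turn, each in an independent uniformly random order.

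Consider the matrix $x$ in the proof of Lemma 1. The values $d_g$ sum to at least one over the slots of each level. Put $t_e=\sum_{g<e}d_g$. If $u=Y_{je}>0$, then $t_e\ge E_j+u\ge u(E_j+1)$. The tail inequality follows symmetrically, so (7) holds. Therefore the conclusion of Lemma 1 holds with $W$ in place of $W'$.

In a level with $m$ jobs, any $k$ slots receive $k$ prescribed jobs with probability at most $(m-k)!/m!$. So on this level $\mathbb E\sigma_k\le\binom mk(m-k)!/m!=1/k!$. By (9) and independence,
$$\lambda K\le\ln N+L(\exp(\lambda)-1).$$
The choice $\lambda=\ln(K/L)$ gives the first claim.

For the converse, take $L$ levels of $2K$ jobs, where each job precedes all jobs of the next level. Add a resource of capacity one that every job needs. A uniform permutation of $2K$ elements has exactly $a\le K$ fixed points with probability at least $\big(\exp(-1)-1/(K+1)!\big)/a!$. Hence a uniform linear extension agrees with a given one in at least $K$ positions with probability
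$$\theta\ge\frac{L^K}{K!}\Big(\exp(-1)-\frac1{(K+1)!}\Big)^L\ge\frac{L^K\exp(-L)}{2\,K!}.$$
By a union bound there are $N=\lceil n\ln n/\theta\rceil$ linear extensions $\pi'$ such that the halfspaces $\sum_jz_{j,\pi'(j),\pi'(j)+1}\ge K$ cover all serial solutions. On each halfspace, summing (4) over the slots gives $t_{n+1}\ge K$. Since $n=2KL$, Stirling's formula completes the proof. ∎

All 0/1 solutions of this instance are serial. Branching on the halfspaces in turn and closing the last node by a cut therefore realizes the certificate as a tree.

As an example of the lower bound, take any unit-job instance with $L=20$. Proving the bound $60$ in the basic model needs more than $10^{11}$ leaves.

### 3.2 General Processing Times

We now sample orders from a fluid schedule. Consider finitely many independent *points* $U_a$. Each belongs to a job, from which it inherits $p_a$, $\rho_a$ and the weights $w_a$, and has density $\rho_a/p_a$. Let $\nu(\tau)$ be the number of points before time $\tau$. The rank of a point is its position in increasing order.

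**Lemma 2.** *Let $\xi_a=p_av_a(\operatorname{rank}a,U_a)$ for bounded measurable functions $v_a\ge0$ on $\mathbb Z\times\mathbb R$. Then*
$$\mathbb E\sigma_k(\xi)=\int_{\tau_1<\dots<\tau_k}\mathbb E\sum_{(a_1,\dots,a_k)}\prod_{i=1}^k\rho_{a_i}(\tau_i)\,v_{a_i}\big(\nu(\tau_i)+i-\delta_i,\tau_i\big)\,d\tau,\tag{10}$$
*where the sum is over tuples of distinct points and $\delta_i=|\{l:U_{a_l}<\tau_i\}|$. In particular, $0\le\delta_1\le\dots\le\delta_k\le k$.*

*Proof.* Write $\sigma_k$ as a sum over tuples with $U_{a_1}<\dots<U_{a_k}$, and condition on $U_{a_i}=\tau_i$ for all $i$. The densities cancel the factors $p_{a_i}$. The rank of $a_i$ is $i$ plus the number of points outside the tuple that lie before $\tau_i$. These points are unaffected by the conditioning, and in an unconditioned sample their number is $\nu(\tau_i)-\delta_i$. ∎

Below, a weight vector whose index is out of range is taken to be zero.

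**Lemma 3.** *Draw $M$ points per job from a fluid schedule of length $T$. Let $\xi_a=p_av_a^{\operatorname{rank}a}$ with fixed $v^1,v^2,\ldots\in\mathcal W$. Then $\mathbb E\sigma_k(\xi)\le(4MT)^k/k!$.*

*Proof.* In (10), fix $\tau$ and the sample, and group the tuples by $\delta$. There are at most $\binom{2k}k\le4^k$ groups. Within a group, the indices $r_i=\nu(\tau_i)+i-\delta_i$ do not depend on the tuple. So the group contributes at most $\prod_i\big(M\,v^{r_i}\cdot\rho(\tau_i)\big)\le M^k$. The domain of integration has volume $T^k/k!$. ∎

**Theorem 3.** *For every instance and every $\mathcal W$, a certificate for $K$ with $K':=K-2L\ge4F$ has*
$$\ln N\ge\frac1{p_{\max}}\Big(K'\ln\frac{K'}{4F}-K'+4F\Big).$$

*Proof.* Order the jobs by one point each, drawn from a shortest fluid schedule. This gives a linear extension. Since $W'\le2L+W$, Lemmas 1 and 3 and inequality (9) yield $\lambda K'\le\ln N+4sF$. Choose $\exp(\lambda p)=K'/(4F)$. ∎

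## 4 The Threshold at the Fluid Makespan

The factor $4$ above comes from the uncertainty $\delta_i$ in the ranks. We remove it in two ways. On short stretches of time we use many points per job and round with a matching. On long stretches we set some jobs aside and use them to blur the ranks.

Throughout this section, $h\ge10$ is an integer and
$$\Delta=h^4p,\qquad s=\frac1{h^9p}.$$
From $y/(1+y)\le\ln(1+y)\le y$ we get $\lambda\le s\le(1+h^{-9})\lambda$. We also use that $\sum_{k\ge2}y^k/k!\le y^2$ for $0\le y\le1$.

### 4.1 Short Blocks

**Lemma 4.** *Let a set of jobs, with the induced order and weight vectors, have fluid makespan $F'\le2h\Delta$. Then it has a random linear extension such that, for all fixed $w^1,w^2,\ldots\in\mathcal W$,*
$$\mathbb E\exp(\lambda W)\le\exp\big((1+10/h)sF'\big).$$

*Proof.* Draw $M=h^2$ points per job from a shortest fluid schedule, and put each $M$ consecutive points into one slot. This defines an $M$-regular bipartite multigraph on jobs and slots. By König's theorem it decomposes into perfect matchings $\pi_1,\dots,\pi_M$. As in Theorem 1, each of them is a linear extension. Let $\pi$ be a uniformly random one among them, and put
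$$V=\sum_{c=1}^MW(\pi_c)=\sum_ap_aw_a^{\lceil\operatorname{rank}a/M\rceil}.$$

We first bound $\mathbb EV$ by (10) with $k=1$. If $M\nmid\nu(\tau)$, the two possible ranks $\nu(\tau)$ and $\nu(\tau)+1$ belong to the same slot, and the sum in (10) is at most $M$. Otherwise it is at most $2M$. Thus
$$\mathbb EV\le M\Big(F'+\int_0^{F'}\Pr[M\text{ divides }\nu(\tau)]\,d\tau\Big).$$

Let $\eta(\tau)=\max_j\min(\varphi_j(\tau),1-\varphi_j(\tau))$. The job attaining this maximum contributes to $\nu(\tau)$ an independent binomial summand with values in $\{0,\dots,M\}$ and variance at least $M\eta(\tau)/2$. Every atom of a binomial distribution with standard deviation $\varsigma$ has mass at most $1/(2\varsigma)$ (Baillon et al. 2016). At most two of the values lie in a given residue class modulo $M$. Hence
$$\Pr[M\text{ divides }\nu(\tau)]\le\frac2{h\sqrt{\eta(\tau)}}.$$

We claim that the set $\Gamma=\{\tau:\eta(\tau)\le\gamma\}$ has measure at most $2\gamma F'$ for $0\le\gamma<\frac12$. Each job receives at most a fraction $2\gamma$ of its processing during $\Gamma$. Delete $\Gamma$, stretch the remaining time by $1/(1-2\gamma)$ while keeping the rates, and discard surplus processing. The result is a fluid schedule of length $(F'-|\Gamma|)/(1-2\gamma)$. This length is at least $F'$, which proves the claim.

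The claim gives $\int\eta^{-1/2}\le F'\int_0^{1/2}2\gamma^{-1/2}d\gamma=2\sqrt2F'$. Therefore $\mathbb EV\le MF'(1+6/h)$.

Now let $y=4sMF'\le8/h^2\le1/h$. By (9) and Lemma 3,
$$\mathbb E\exp(\lambda V)-1\le sMF'(1+6/h)+y^2\le sMF'(1+10/h).$$
Since $u\mapsto\exp(\lambda u)-1$ is superadditive on $u\ge0$, we have $\mathbb E\exp(\lambda W)-1\le(\mathbb E\exp(\lambda V)-1)/M$. The lemma follows. ∎

### 4.2 Long Blocks

Consider a fluid schedule for a set of *regular* jobs whose time axis is divided into periods $b$ of lengths $\ell_b\le2\Delta$. Suppose that each period has $h^3$ further jobs of its own, called *fillers*.

Draw one point $U_j$ for each regular job. Independently, draw a uniform number $G_b\in\{1,\dots,h^3\}$ for each period. Let the order $\pi$ pass through the periods in turn. For period $b$ it lists first $G_b$ fillers, then the regular jobs with points in $b$ in increasing order, and then the remaining fillers.

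**Lemma 5.** *For all fixed $w^1,w^2,\ldots\in\mathcal W$ and every set $\mathcal B$ of periods,*
$$\mathbb E\exp\Big(\lambda\sum_{j\text{ regular},\ U_j\in\bigcup\mathcal B}\xi_j\Big)\le\exp\Big((1+7/h)\,s\sum_{b\in\mathcal B}\ell_b\Big).$$

*Proof.* A regular job whose point has rank $r$ and lies in period $b$ has position $r+o_b+G_b$. Here $o_b$ is the fixed number of fillers of earlier periods. Apply (10) conditionally on $G$, with $v_j=0$ outside $\bigcup\mathcal B$. Fix the points and times $\tau_1<\dots<\tau_k$, which lie in periods $b_1,\dots,b_k\in\mathcal B$. With $r_i=\nu(\tau_i)+i+o_{b_i}$, we must bound
$$\mathbb E_G\sum_{(j_1,\dots,j_k)}\prod_i\rho_{j_i}(\tau_i)\,w_{j_i}^{\,r_i-\delta_i+G_{b_i}}.\tag{11}$$

Group the tuples by the non-decreasing sequence $\gamma_i=\lfloor\delta_i/h^2\rfloor$. With $m=\lfloor k/h^2\rfloor$ and $\kappa=(1+1/h)^2$, the number of groups is at most
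$$\binom{k+m}k\le(1+1/h)^k(1+h)^m\le\kappa^k.$$
The first inequality follows from the binomial theorem, and the second from $1+h\le(1+1/h)^{h^2}$.

Fix a group and put $r_i'=r_i-h^2\gamma_i$. If $\tau_i$ is the only one of the $k$ times in its period, then $G_{b_i}$ occurs in a single factor of (11). We average over it and obtain, coordinatewise,
$$\mathbb E_G\,w^{r_i-\delta_i+G_{b_i}}\le v^i:=h^{-3}\sum_{g=2-h^2}^{h^3}w^{r_i'+g},\qquad v^i\cdot\rho(\tau_i)\le1+1/h.$$
For every other $i$ we use
$$w^{r_i-\delta_i+G_{b_i}}\le v^i:=\sum_{g=0}^{h^2-1}w^{r_i'-g+G_{b_i}},\qquad v^i\cdot\rho(\tau_i)\le h^2.$$
The vectors $v^i$ are the same for all tuples of the group. So the group contributes at most $\mathbb E_G\prod_i\big(v^i\cdot\rho(\tau_i)\big)$ to (11).

The set of $\tau$ with $k_b$ times in period $b$ has volume $\prod_b\ell_b^{k_b}/k_b!$. By (9), the expectation in the lemma is therefore at most
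$$\prod_{b\in\mathcal B}\Big(1+(1+1/h)\kappa s\ell_b+\sum_{k\ge2}\frac{(h^2\kappa s\ell_b)^k}{k!}\Big).$$
We have $(1+1/h)\kappa\le1+4/h$ and $s\ell_b\le2h^{-5}$. The sum over $k$ is thus at most $h^4\kappa^2(s\ell_b)^2\le3s\ell_b/h$. So each factor is at most $\exp((1+7/h)s\ell_b)$. ∎

### 4.3 Combining the Blocks

**Theorem 4.** *For every instance, every $\mathcal W$ and every integer $h\ge10$, a certificate of size $N$ for $K$ satisfies*
$$K\le(1+12/h)^2F+2h^9p_{\max}\ln(4N).$$

*Proof.* Take a shortest fluid schedule and cover $[0,F]$ by $m=\lceil F/\Delta\rceil$ consecutive periods of length $\Delta$. The *range* of a job consists of all periods from the first to the last one in which it is processed. A job *bridges* the periods of its range other than the first and the last.

*Fillers.* Choose an inclusion-maximal assignment of jobs to periods that they bridge, with at most one period per job and at most $h^3$ jobs per period. The assigned jobs are the fillers, and all other jobs are regular. Call a period *light* if it has fewer than $h^3$ fillers. By maximality, no regular job bridges a light period.

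*Parts.* Divide the periods into $\lceil m/h\rceil$ groups of at most $h$ consecutive periods. In each group that has light periods, mark the first and the last of them. The *parts* are the single marked periods and the maximal runs of unmarked periods. There are at most $4\lceil m/h\rceil+1\le4F/(h\Delta)+5$ parts.

Call a part *long* if it has more than $h$ periods, and *short* otherwise. A run that contains a light period lies between the two marked periods of one group. Hence every period of a long part has exactly $h^3$ fillers.

Assign each filler to the part containing its period. The range of a regular job meets at most one run, because the job bridges no marked period. Assign the job to this run if it exists. Otherwise the range consists of one or two marked periods, and we assign the job to the first. In both cases the range extends at most one period beyond the part on either side.

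Every job is now assigned to a part that meets its range. If $i\prec j$, the part of $i$ therefore does not come after the part of $j$. Moreover, the ranges of all predecessors of a filler lie strictly before its period, and those of all successors lie strictly after it.

*The random order.* Let $\pi$ list the parts in turn and order each of them independently, as follows. The number of jobs in each part is fixed.

Consider a short part of length $\ell$. Restrict the fluid schedule to the regular jobs of the part. Interrupt it at the start of each period of the part to run the fillers of that period one after another. This is a fluid schedule of length at most $\ell+2\Delta+h\cdot h^3p=\ell+3\Delta\le2h\Delta$. We order the part by Lemma 4.

In a long part, enlarge the first and the last period by the adjacent marked periods, if these exist. We then use the order of Section 4.2. It respects $\prec$ by the observation on fillers above. The fillers of a period contribute at most $h^3p=\Delta/h$ to $W$.

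Thus $\pi$ is a linear extension.

*Cells.* A *cell* is a short part or a single period of a long part. The cells are consecutive time intervals of length at most $h\Delta$. The construction places every job in a cell that meets its range, where a point in an enlarged period counts for the original period. The order $\pi$ lists the cells in turn.

For a fixed set $S$ of cells with total length $|S|$, let $W_S$ be the sum of $\xi_i$ over the jobs placed in $S$. Apply Lemmas 4 and 5 to the parts. Each part adds at most $3\Delta$ to the length, and $(1+10/h)s\le(1+12/h)\lambda$. By independence,
$$\ln\mathbb E\exp(\lambda W_S)\le\lambda(1+12/h)\big(|S|+12F/h+15\Delta\big).\tag{12}$$

*Heads and tails.* Let $W'$, $j$, $l$, $e$ and $f$ be given by Lemma 1. Put
$$\alpha=E_j\mathbf 1[\pi(j)<e],\qquad\beta=Q_l\mathbf 1[\pi(l)\ge f].$$
The pair $(\alpha,\beta)$ takes at most four values. Let $S(\alpha,\beta)$ be the set of cells that end no earlier than $\alpha$ and begin no later than $F-\beta$.

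Since every job is placed in a cell that meets its range, the cell of $j$ ends no earlier than $E_j$, and the cell of $l$ begins no later than $F-Q_l$. Hence all jobs in positions $e,\dots,f-1$ are placed in $S(\alpha,\beta)$, and
$$W'\le\alpha+\beta+2p+W_{S(\alpha,\beta)}.$$
For each value of $(\alpha,\beta)$ that occurs, the set $S(\alpha,\beta)$ is nonempty. Indeed, it contains the cell of $j$ if $\alpha>0$, the cell of $l$ if $\beta>0$, and all cells otherwise. Consequently $|S(\alpha,\beta)|\le F-\alpha-\beta+2h\Delta$.

Summing (12) over the at most four values and using $2p+(1+12/h)(2h+15)\Delta\le8h^5p$, we get
$$\mathbb E\exp(\lambda W')\le4\exp\Big(\lambda\big((1+12/h)^2F+8h^5p\big)\Big).$$
Lemma 1 and $1/\lambda\le(h^9+1)p$ now give
$$K\le(1+12/h)^2F+8h^5p+(h^9+1)p\ln(4N),$$
which implies the theorem. ∎

**Corollary 2.** *There is an absolute constant $c>0$ such that, for every instance, every $\mathcal W$ and $0<\varepsilon\le1$, each certificate for $(1+\varepsilon)F$ has size*
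$$N\ge\tfrac14\exp\big(c\,\varepsilon^{10}F/p_{\max}\big).$$

*Proof.* Take $h=\lceil60/\varepsilon\rceil$. Then $(1+12/h)^2\le1+\varepsilon/2$ and $h\le61/\varepsilon$. ∎

In the basic model the threshold is sharp on every instance. One node proves the bound $L$, whereas for fixed $\varepsilon$ the bound $(1+\varepsilon)L$ takes a number of leaves exponential in $L/p_{\max}$.

Energetic inequalities raise the barrier from $L$ to $F$ but do not remove it. For example, take $n\ge2$ unrelated unit jobs of demand $2$ on a resource of capacity $3$. With the unit and energetic vectors we have $F=2n/3$, while the optimum is $n$. Proving optimality therefore takes $2^{\Omega(n)}$ leaves.

## 5 Conclusion

With $n$ start events, the binary variables of an event-based model always admit the serial solutions. Averages of these solutions imitate any fluid schedule, and they still do so approximately after a subexponential amount of branching. On any instance, a tree with $\ln(4N)=o(F/p_{\max})$ proves at most the bound $(1+o(1))F$. A substantially better bound requires inequalities in the event dates beyond (4)–(6), or reductions that exclude serial solutions.

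Two questions remain open. First, we do not know whether the exponent $\varepsilon^{10}$ can be improved to $\varepsilon^2$, as Theorem 2 shows it can for unit jobs in the basic model. Second, it would be of interest to determine how much general mixed-integer cuts in $(t,z)$ can achieve.

## References

1. Artigues, C., Brucker, P., Knust, S., Koné, O., Lopez, P., Mongeau, M. (2013). A note on "Event-based MILP models for resource-constrained project scheduling problems". *Computers & Operations Research*, 40(4), 1060–1063.
2. Baillon, J.-B., Cominetti, R., Vaisman, J. (2016). A sharp uniform bound for the distribution of sums of Bernoulli trials. *Combinatorics, Probability and Computing*, 25(3), 352–361.
3. Chvátal, V. (1980). Hard knapsack problems. *Operations Research*, 28(6), 1402–1411.
4. Dadush, D., Tiwari, S. (2020). On the complexity of branching proofs. *35th Computational Complexity Conference*.
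5. Dey, S. S., Dubey, Y., Molinaro, M. (2021). Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807.
6. Dey, S. S., Shah, P. (2021). Lower bound on size of branch-and-bound trees for solving lot-sizing problem. arXiv:2112.03965.
7. Gläser, M., Pfetsch, M. E. (2023). Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320.
8. Goemans, M. X., Queyranne, M., Schulz, A. S., Skutella, M., Wang, Y. (2002). Single machine scheduling with release dates. *SIAM Journal on Discrete Mathematics*, 15(2), 165–192.
9. Jeroslow, R. G. (1974). Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 6(1), 105–109.
10. Koné, O., Artigues, C., Lopez, P., Mongeau, M. (2011). Event-based MILP models for resource-constrained project scheduling problems. *Computers & Operations Research*, 38(1), 3–13.
11. Nattaf, M., Kis, T., Artigues, C., Lopez, P. (2017). Polyhedral results and valid inequalities for the continuous energy-constrained scheduling problem. *MAPSP 2017*.
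12. Polaczyk, B. (2023). Concentration bounds for sampling without replacement and Hoeffding statistics. arXiv:2301.03096.
13. Schmidt, J. P., Siegel, A., Srinivasan, A. (1995). Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 8(2), 223–250.
14. Shmoys, D. B., Tardos, É. (1993). An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62, 461–474.
15. Tesch, A. (2017). A polyhedral study of event-based models for the resource-constrained project scheduling problem. ZIB Report 17-79. Statement numbers cited above refer to this version.
16. Tesch, A. (2020). A polyhedral study of event-based models for the resource-constrained project scheduling problem. *Journal of Scheduling*, 23, 233–251.
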